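\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathrm{ci}}
\newcommand{\rci}{\mathrm{rci}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\bm 1}
\newcommand{\ub}{\underline b}
\newcommand{\ob}{\overline b}

\begin{document}

\title{Stackelberg Set Games without Attacker Regions:\\
Compact Programmes and Complexity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Stackelberg set game of Athanasopoulos, Laverty, Provan
and Zhu, in which a defender picks the $p$ offsets of a polytopic safe
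set in $\R^n$, an attacker replies with an attack set, and the payoff is
an invariance margin. The known solution uses one linear programme (LP)
per defender validity region, and each LP lists every vertex of every
attacker region. We show that, for both information patterns, the same
number of LPs suffices with only $p+1$ variables each. The attacker
enters only their right hand sides, and they have polynomially many
constraints when the number of inputs is fixed. For fixed $n\geq2$, a
family of $p^{O(\theta^{-(n-1)/2})}$ such LPs certifies a margin within
$\theta R\|A\|$ of the value, where $R$ bounds the radius of the safe
sets and $A$ is the state matrix. With a fixed number of inputs this is a
polynomial time approximation scheme, and its exponent is optimal under
the exponential time hypothesis. Deciding whether the value is
nonnegative is shown to be $\Sigma_2^p$-complete. When the dimensions are
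fixed and the offsets range over a box whose lower corner has only
supporting inequalities, that question is polynomial for at most two
states or no input, and NP-complete otherwise. A load frequency control
example illustrates the reduced programmes.
\end{abstract}

\begin{IEEEkeywords}
Controlled invariance, Stackelberg games, set games, computational
complexity.
\end{IEEEkeywords}

\section{Introduction}

An invariant set proves that a constrained system can be kept safe for
all time \cite{Blanchini}. When an adversary sees this set and then
decides how to spend an attack budget, choosing the set becomes a
leader--follower problem. Athanasopoulos, Laverty, Provan and Zhu
\cite{ALPZ} formulated it as a game between two polytopic templates.
Their main theorem \cite[Thm.~3.9]{ALPZ} solves the game by one LP for
each region on which the safe set vertices are affine in the offsets.
Both the number of these LPs and their size can be exponential in the
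data. The question addressed here is how much of this enumeration is
necessary.

The LPs of \cite{ALPZ} rest on vertex controls \cite{GutmanCwikel} and
parameterised polyhedra \cite{LoechnerWilde}. Fixing one vertex
configuration makes set design convex, and loses no sets in the plane
\cite{CCTMPC}. In higher dimension one configuration can be made
sufficient by adding facet normals \cite{Universal}, which changes the
template and hence the game. Dual conditions for the controlled
invariance of a given polyhedron are due to D\'orea and Hennet
\cite{DoreaHennet}. Without control inputs, least invariant offsets can
be found by linear programming \cite{Trodden} or by strategy iteration
\cite{GawlitzaSeidl}. On the negative side, Villanueva and Houska
\cite{VillanuevaHouska} proved that verifying a given polytope is
coNP-complete when the dimensions grow. Completeness at the second level
of the polynomial hierarchy is known for template invariants of programs
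with Boolean branching \cite{GawlitzaMonniaux}. These results do not
settle the cost of choosing the offsets for a controlled linear system.

Our main result, Theorem~\ref{thm:main}, strengthens the theorem of
\cite{ALPZ} under the same assumptions. It removes the attacker regions,
all set vertices and all control variables from the LPs, without
increasing their number. It also places them in a hierarchy of certified
lower bounds. For fixed state and input dimensions, every fixed accuracy
is reached in polynomial time, however many validity regions the players
have. Section~\ref{sec:limits} shows that the exponent of this scheme is
optimal under the exponential time hypothesis (ETH), and classifies the
exact problem.

Three points explain these results. First, the multipliers that eliminate
the input depend on neither player, so a list of attacks containing a
best response to every safe set can be computed in advance. Second, in
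fixed dimension a bounded number of rows describes any safe set to a
given accuracy, and only those rows need a case distinction. Third, the
remaining choice is combinatorial. It is NP-hard for one fixed system
with three states, one input and no attack, although each candidate set
is then easy to verify.

\section{Preliminaries and setting}

\emph{Notation:} A norm $\|\cdot\|$ on $\R^n$ has unit ball $\mathbb B$
and dual $\|\cdot\|_*$, and $\|A\|$ is the induced matrix norm. The
support function of a compact set $S$ is
$\sigma_S(a)=\max_{x\in S}a^\top x$. Row $i$ of $C$ is $C_i$, and $C_T$
collects the rows in an index set $T$. Inequalities between vectors are
entrywise, and $\one$ is the all ones vector.

We use the model of \cite{ALPZ},
\begin{equation}
 x^+=Ax+Bu+c+Ed+\delta ,
 \label{eq:system}
\end{equation}
with state $x\in\R^n$, input $u\in U=\{u\in\R^{n_u}:F_uu\leq g_u\}$,
disturbance $d\in D=\conv\{d_1,\ldots,d_{N_D}\}$ and attack $\delta$. The
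matrix $F_u$ has $m_U$ rows. The players choose
\[
 S(b)=\{x:Cx\leq b\},\quad b\in\mathcal B\subseteq\R^p,
 \qquad
 \Delta(\rho)=\{\delta:C_\Delta\delta\leq\rho\},\quad\rho\in\mathcal R .
\]
The sets $\mathcal B$ and $\mathcal R$ are given by inequalities, $m_B$
of them for $\mathcal B$. Rows of $C$ may repeat, and they are scaled so
that $\|C_i^\top\|_*=1$. Put
$W(\rho)=\{c+Ed+\delta:d\in D,\ \delta\in\Delta(\rho)\}$ and
$S_\varepsilon(b)=S(b-\varepsilon\one)$.

\begin{assumption}\label{ass}
Each of $U$, $D$, $\mathcal B$, $\mathcal R$, $S(b)$ for
$b\in\mathcal B$, and $\Delta(\rho)$ for $\rho\in\mathcal R$ is a
nonempty compact polytope.
\end{assumption}

\begin{definition}[Margins and game \cite{ALPZ}]
The margins of the two information patterns are
\begin{align*}
 \varepsilon_{\cI}(b,\rho)&=\max\{\varepsilon:\forall x\in S(b)\
 \forall w\in W(\rho)\ \exists u\in U,\ Ax+Bu+w\in S_\varepsilon(b)\},\\
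 \varepsilon_{\rci}(b,\rho)&=\max\{\varepsilon:\forall x\in S(b)\
 \exists u\in U\ \forall w\in W(\rho),\ Ax+Bu+w\in S_\varepsilon(b)\}.
\end{align*}
For $\nu\in\{\cI,\rci\}$, the guaranteed margin and the value are
\[
 g_\nu(b)=\min_{\rho\in\mathcal R}\varepsilon_\nu(b,\rho),
 \qquad V_\nu^\star=\max_{b\in\mathcal B}g_\nu(b).
\]
A minimising $\rho$ is a \emph{best response} to $b$. An optimal $b$ and
a best response to it form a \emph{Stackelberg equilibrium}.
\end{definition}

Thus $V_\nu^\star\geq0$ exactly when some admissible safe set is
invariant against every admissible attack set.

The \emph{validity regions} $\mathcal B_j$, $j\in\mathcal J$, are
polytopes covering $\mathcal B$. On each of them
$S(b)=\conv\{v_1^j(b),\ldots,v_{q_j}^j(b)\}$ with affine maps $v_r^j$.
The attacker has analogous regions $\mathcal R_h$, with $K_h$ vertices
and $q_{\Delta,h}$ generators. The LP of \cite{ALPZ} for $\mathcal B_j$
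has
\begin{equation}
 p+1+n_uq_jN_D\sum\nolimits_hK_hq_{\Delta,h}
 \qquad\text{or}\qquad
 p+1+n_uq_j\sum\nolimits_hK_h
 \label{eq:oldsize}
\end{equation}
variables, for $\nu=\cI$ and $\nu=\rci$ respectively.

In statements about running time the data are rational, with encoding
length $\langle\mathcal G\rangle$. Standard facts on LP duality, optimal
bases and the size of basic solutions are taken from \cite{Schrijver}.

\section{Main result}

We eliminate the input, then the attacker, and then the state. A last
step bounds the number of LPs needed for a given accuracy. Consider the
polyhedron
\[
 \Lambda=\{(\lambda,\mu)\in\R^p_+\times\R^{m_U}_+:
 \one^\top\lambda=1,\ B^\top C^\top\lambda+F_u^\top\mu=0\}
\]
and its vertices $(\lambda^k,\mu^k)$, $k=1,\ldots,L$. Since $U$ is
bounded, $F_u$ has rank $n_u$ and the $n_u+1$ equations are independent.
The vertices are therefore found by listing bases, and
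\begin{equation}
 L\leq\binom{p+m_U}{n_u+1}.
 \label{eq:L}
\end{equation}
Define $a^k=A^\top C^\top\lambda^k$ and
\[
 \omega_{\cI}^k(\rho)=\sigma_{W(\rho)}(C^\top\lambda^k)-g_u^\top\mu^k,
 \qquad
 \omega_{\rci}^k(\rho)=\sum\nolimits_i\lambda_i^k
 \sigma_{W(\rho)}(C_i^\top)-g_u^\top\mu^k .
\]
The first step is a margin version of the dual conditions in
\cite{DoreaHennet}.

\begin{proposition}[Dual form of the margins]\label{prop:dual}
For all $(b,\rho)\in\mathcal B\times\mathcal R$ and both patterns,
\begin{equation}
 \varepsilon_\nu(b,\rho)=\min_{1\leq k\leq L}
 \bigl\{b^\top\lambda^k-\sigma_{S(b)}(a^k)-\omega_\nu^k(\rho)\bigr\}.
 \label{eq:dual}
\end{equation}
\end{proposition}

\begin{proof}
For $z\in\R^p$ let
$\psi(z)=\max\{\varepsilon:u\in U,\ CBu+\varepsilon\one\leq z\}$. This LP
is feasible and bounded, and its dual has feasible set $\Lambda$. Hence
$\psi(z)=\min_k(z^\top\lambda^k+g_u^\top\mu^k)$.

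By definition, $\varepsilon_{\cI}(b,\rho)$ is the minimum of
$\psi(b-CAx-Cw)$ over $x\in S(b)$ and $w\in W(\rho)$. In the robust
pattern each row must hold for its own worst $w$. So
$\varepsilon_{\rci}(b,\rho)$ is the minimum of $\psi(b-CAx-\bar w)$ over
$x\in S(b)$, where $\bar w_i=\sigma_{W(\rho)}(C_i^\top)$. Taking the
minimum over $k$ last gives \eqref{eq:dual} in both cases.
\end{proof}

No term of \eqref{eq:dual} involves both $b$ and $\rho$ in the same
summand. This separation removes the attacker regions.

\begin{lemma}[A fixed list of best responses]\label{lem:attacker}
Let $\kappa_\nu^k=\max_{\rho\in\mathcal R}\omega_\nu^k(\rho)$. This
number and a maximiser $\rho^k$ are obtained from one LP of polynomial
size that does not involve $b$. For every $b\in\mathcal B$,
\begin{equation}
 g_\nu(b)=\min_{1\leq k\leq L}
 \bigl\{b^\top\lambda^k-\sigma_{S(b)}(a^k)-\kappa_\nu^k\bigr\},
 \label{eq:g}
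\end{equation}
and $\rho^k$ is a best response to $b$ whenever $k$ attains the minimum.
\end{lemma}

\begin{proof}
The contributions of $c$, $D$ and $g_u$ to $\omega_\nu^k$ are explicit
constants. For $\nu=\cI$ it remains to maximise
$(C^\top\lambda^k)^\top\delta$ subject to $\rho\in\mathcal R$ and
$C_\Delta\delta\leq\rho$. For $\nu=\rci$ we maximise
$\sum_i\lambda_i^kC_i\delta^i$ subject to $\rho\in\mathcal R$ and
$C_\Delta\delta^i\leq\rho$ for all $i$. Both problems are linear in
$\rho$ and the attack vectors jointly. Minimising \eqref{eq:dual} over
$\rho$ gives \eqref{eq:g}. If $k$ attains that minimum, then
\eqref{eq:dual} gives $\varepsilon_\nu(b,\rho^k)\leq g_\nu(b)$.
\end{proof}

It remains to treat
\begin{equation}
 \sigma_{S(b)}(a)=\min\{b^\top y:y\geq0,\ C^\top y=a\}.
 \label{eq:support}
\end{equation}
This is a minimum of finitely many linear functions of $b$, so $g_\nu$ is
continuous. A \emph{certificate} is a tuple $Y=(y^1,\ldots,y^L)$ with
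$y^k\geq0$ and $C^\top y^k=a^k$. It is \emph{exact at $b$} if
$b^\top y^k=\sigma_{S(b)}(a^k)$ for all $k$. Its LP is
\begin{equation}
 V_\nu(Y)=\max_{b,t}\bigl\{t:\ b\in\mathcal B,\ \
 t\leq(\lambda^k-y^k)^\top b-\kappa_\nu^k,\ \ k=1,\ldots,L\bigr\}.
 \label{eq:LP}
\end{equation}

\begin{proposition}[Certificate LPs]\label{prop:cert}
Every feasible point of \eqref{eq:LP} satisfies $t\leq g_\nu(b)$. If $Y$
is exact at $b$, then $(b,g_\nu(b))$ is feasible. A certificate $Y^j$
that is exact at one relative interior point of $\mathcal B_j$ is exact
on all of $\mathcal B_j$.
\end{proposition}

\begin{proof}
The first two claims follow from \eqref{eq:g} and \eqref{eq:support}. On
$\mathcal B_j$ the function
\[
 b^\top y^k-\sigma_{S(b)}(a^k)=b^\top y^k-\max_r\,(a^k)^\top v_r^j(b)
\]
is concave and nonnegative. If it vanishes at a relative interior point,
it vanishes identically.
\end{proof}

Every certificate thus gives a valid safety guarantee on the whole of
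$\mathcal B$, and we are free to use only some of them. For
$I\subseteq\{1,\ldots,p\}$ write $S^I(b)=\{x:C_Ix\leq b_I\}$.

\begin{lemma}[Certificates supported on few rows]\label{lem:few}
For $n\leq s\leq p$ there is a family $\mathcal Y_s$ of $p^{O(ns)}$
certificates with the following property. If $b\in\mathcal B$,
$|I|\leq s$ and $S^I(b)$ is bounded, then some $Y\in\mathcal Y_s$
satisfies $b^\top y^k=\sigma_{S^I(b)}(a^k)$ for all $k$. Given the
vectors $a^k$, the family is computable in time $p^{O(ns)}$ times a
polynomial in $L$ and $\langle\mathcal G\rangle$.
\end{lemma}

\begin{proof}
Fix $I$ with $|I|\leq s$. A basis is a set $T\subseteq I$ of $n$
independent rows. Its slacks are the linear forms $b_i-C_iC_T^{-1}b_T$,
$i\in I\setminus T$. Over all bases there are $N\leq s^{n+1}$ such forms
on $\R^I$. By the usual count of faces in a hyperplane arrangement, they
realise at most $\sum_{i\leq s}2^i\binom Ni\leq(2N+1)^s$ sign vectors. We
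list these by inserting one form at a time and testing each extension
with an LP.

For each sign vector and each $k$, look for a basis $T$ whose slacks are
nonnegative and for which $C_T^{-\top}a^k\geq0$. Let $y^k$ be
$C_T^{-\top}a^k$ padded with zeros. Discard the sign vector if the search
fails for some $k$.

Suppose $b\in\mathcal B$ and $S^I(b)$ is bounded. Maximising
$(a^k)^\top x$ over $S^I(b)$ then has a basis that is both primal and
dual feasible, and every such basis is optimal. So the sign vector of
$b_I$ is kept, and its certificate has the required property. Finally,
there are at most $(p+1)^s$ choices of $I$.
\end{proof}

We also need the approximation theorem of Dudley \cite{Dudley}. For each
$n\geq2$ there is a constant $c_n\geq1$ such that, for $0<\theta\leq1$,
every nonempty compact convex $S\subseteq R\mathbb B$ satisfies
\begin{equation}
 S\subseteq P\subseteq S\oplus\theta R\mathbb B
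 \label{eq:dudley}
\end{equation}
for some intersection $P$ of at most $c_n\theta^{-(n-1)/2}$ halfspaces.
The theorem is usually stated for the Euclidean norm. John's theorem
transfers it to every norm, with $c_n$ still depending only on $n$.

\begin{theorem}[Solution of the set game without attacker regions]
\label{thm:main}
Let Assumption~\ref{ass} hold and let $\nu\in\{\cI,\rci\}$.
\begin{enumerate}
\item[(i)] The value of the game is
\[
 V_\nu^\star=\max_{j\in\mathcal J}V_\nu(Y^j)
 =\max_{Y\in\mathcal Y_p}V_\nu(Y).
\]
Each LP has $p+1$ variables and at most $m_B+\binom{p+m_U}{n_u+1}$
constraints. The disturbance, the attacker and the pattern $\nu$ affect
only the constants $\kappa_\nu^k$. An optimiser $b^\star$ of the best LP
forms a Stackelberg equilibrium with $\rho^k$, for any $k$ attaining
\eqref{eq:g} at $b^\star$.

\item[(ii)] Let $n\geq2$ and $0<\theta\leq1$, and suppose each $S(b)$,
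$b\in\mathcal B$, lies in a ball of radius $R$. Put
$s=\min\{p,\lceil nc_n\theta^{-(n-1)/2}\rceil\}$. The best solution
$(\hat b,\hat t)$ of \eqref{eq:LP} over $Y\in\mathcal Y_s$ satisfies
\[
 V_\nu^\star-\theta R\|A\|\ \leq\ \hat t\ \leq\ g_\nu(\hat b)\ \leq\
 V_\nu^\star .
\]
For fixed $n$ this takes $p^{O(\theta^{-(n-1)/2})}$ LPs. For fixed $n$
and $n_u$, the total time, including a best response to $\hat b$, is
$\langle\mathcal G\rangle^{O(\theta^{-(n-1)/2})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b^\circ$ maximise $g_\nu$. By Proposition~\ref{prop:cert},
$V_\nu(Y)\leq V_\nu^\star$ for every certificate, with equality if $Y$ is
exact at $b^\circ$. The certificate $Y^j$ of a region containing
$b^\circ$ is exact there. So is some member of $\mathcal Y_p$, by
Lemma~\ref{lem:few} with all rows. An optimiser of the best LP has
$g_\nu(b^\star)\geq V_\nu^\star$. The remaining claims of (i) follow from
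\eqref{eq:L} and Lemma~\ref{lem:attacker}.

For (ii) we may assume $s<p$. Apply \eqref{eq:dudley} to $S(b^\circ)$,
after a translation. For each halfspace of $P$, take an optimal basis for
maximising its normal over $S(b^\circ)$. The $n$ rows of that basis imply
the halfspace. The union $I$ of these bases has $|I|\leq s$ and
\[
 S^I(b^\circ)\subseteq P\subseteq S(b^\circ)\oplus\theta R\mathbb B .
\]
Since $\lambda^k$ is a probability vector,
$\|C^\top\lambda^k\|_*\leq1$, and so $\|a^k\|_*\leq\|A\|$.
Lemma~\ref{lem:few} therefore supplies $Y\in\mathcal Y_s$ with
\[
 (b^\circ)^\top y^k\leq\sigma_{S(b^\circ)}(a^k)+\theta R\|A\|
 \qquad\text{for all }k.
\]
By \eqref{eq:g}, the point $(b^\circ,V_\nu^\star-\theta R\|A\|)$ is
feasible in \eqref{eq:LP}. This proves the first inequality, and
Proposition~\ref{prop:cert} gives the others. The counts follow from
Lemmas~\ref{lem:attacker} and \ref{lem:few}, since $L$ is polynomial for
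fixed $n_u$.
\end{proof}

\begin{remark}[Size of the LPs]
Take one input, and let both templates be boxes in $\R^n$, so that
$|\mathcal J|=1$. Let the attacker choose half widths in $[0,1]$ with sum
at most $n/2$. Both counts in \eqref{eq:oldsize} are then exponential in
$n$, whereas \eqref{eq:LP} has $2n+1$ variables and $m_B+O(n^2)$
constraints. The bound \eqref{eq:L} does grow exponentially with $n_u$.
With many inputs and few vertices, the LPs of \cite{ALPZ} can be the
smaller ones.
\end{remark}

\section{Optimality and limits of computation}
\label{sec:limits}

The sign of $V_\nu^\star$ is unchanged when rows of $C$ and their offsets
are rescaled by positive factors. We therefore omit the normalisation in
reductions that concern only the sign. All hard instances below have
$D=\Delta(\rho)=\{0\}$, so the two patterns coincide on them.

\subsection{Optimality of the accuracy exponent}

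Under ETH, no algorithm decides whether an $N$-vertex graph has a clique
of size $m$ in time $f(m)N^{o(m)}$, for any computable $f$ \cite{Chen}.

\begin{proposition}[The exponent is optimal]\label{prop:eth}
Fix $n\geq2$ and the Euclidean norm. Consider games with $A=-\mathrm{Id}$,
$B=0$, $W(\rho)=\{0\}$ and $S(b)\subseteq[-2,2]^n$ on $\mathcal B$.
Deciding $V_\nu^\star\geq0$ is NP-hard for these games. Under ETH, no
algorithm computes $V_\nu^\star$ within $\theta$ in time
$f(\theta)\langle\mathcal G\rangle^{o(\theta^{-(n-1)/2})}$ with $f$
computable.
\end{proposition}

\begin{proof}
Given a graph and $m$, put $Q=\lceil m^{1/(n-1)}\rceil$ and
$\eta=(2nQ)^{-2}$. Choose distinct points $z_1,\ldots,z_m$ of the grid
$(2nQ)^{-1}\{0,\ldots,Q-1\}^{n-1}$. The vectors
$q_i=(2z_i,1-\|z_i\|^2)/(1+\|z_i\|^2)$ are rational and have unit length.
For $i\neq j$,
\[
 1-q_i^\top q_j=\frac{2\|z_i-z_j\|^2}{(1+\|z_i\|^2)(1+\|z_j\|^2)}
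 \in[\eta,\tfrac18].
\]
The template consists of $\|x\|_\infty\leq2$ and the rows
\[
 -q_i^\top x\leq1-\eta,\qquad q_i^\top x\leq1-\eta\xi_{iv},
\]
for all $i$ and all graph vertices $v$. The polytope $\mathcal B$ is
defined by $0\leq\xi_{iv}\leq1$ and by $\xi_{iv}+\xi_{jv'}\leq1$ whenever
$i\neq j$ and $v,v'$ are equal or nonadjacent.

If $v_1,\ldots,v_m$ is a clique, set $\xi_{iv_i}=1$ and all other entries
to zero. Then $S(b)=-S(b)$, so $V_\nu^\star\geq0$.

If there is no such clique, every admissible $\xi$ has an index $i$ with
$\max_v\xi_{iv}\leq1/2$. The point $x=(1-\eta/2)q_i$ then lies in $S(b)$,
and its successor $-x$ violates the row with normal $-q_i$ by $\eta/2$.
Hence $V_\nu^\star\leq-\eta/2$.

The construction is polynomial, and accuracy $\theta=\eta/5$ separates
the two cases. Since $\theta^{-(n-1)/2}=O(m)$, both claims follow.
\end{proof}

\subsection{Exact solution by polynomially many LPs}

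The last reduction placed the combinatorics in $\mathcal B$. We now
exclude this by considering a basic design specification.

\begin{definition}
The set $\mathcal B$ is a \emph{box} if
$\mathcal B=\{b:\ub\leq b\leq\ob\}$. The box is \emph{tight} if
$\ub_i=\sigma_{S(\ub)}(C_i^\top)$ for all $i$.
\end{definition}

For a tight box, the admissible safe sets are exactly the template
polytopes that contain $S(\ub)$ and lie in $S(\ob)$. The next two results
adapt known ideas to the game. The first uses the planar observation in
\cite[Rem.~3]{CCTMPC}.

\begin{proposition}[At most two states]\label{prop:plane}
Let $n\leq2$ and let $\mathcal B$ be a tight box. Form $Y$ by writing
each $a^k$ as a nonnegative multiple of one row if possible, and
otherwise as a positive combination of the two rows angularly adjacent to
it. Then $V_\nu(Y)\leq V_\nu^\star$, with equality if $V_\nu^\star\geq0$.
\end{proposition}

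\begin{proof}
Boundedness of $S(b)$ makes the angle between adjacent normals less than
$\pi$, so $Y$ exists. The inequality is Proposition~\ref{prop:cert}.

Let $b$ be optimal with $t=g_\nu(b)\geq0$, and put
$\tilde b_i=\sigma_{S(b)}(C_i^\top)$. Tightness gives
$\ub\leq\tilde b\leq b$, and $S(\tilde b)=S(b)$. For $t\geq0$ the set
$S_t(b)=\{x:x+t\mathbb B\subseteq S(b)\}$ depends only on $S(b)$. Hence
$\tilde b$ is optimal too.

We check that $Y$ is exact at $\tilde b$. This is immediate when $a^k$ is
a multiple of a row. Otherwise take an optimal basis for $a^k$, with
vertex $x$. The cone of its two rows contains $a^k$, hence both
neighbours of $a^k$. So $x$ maximises both neighbours over $S(b)$, and
$\tilde b^\top y^k=(a^k)^\top x$.
\end{proof}

The second is a parametric form of strategy iteration
\cite{GawlitzaSeidl}, using LPs of the type in \cite{Trodden}.

\begin{proposition}[No control input]\label{prop:auto}
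If $B=0$ and $\mathcal B$ is a box, then $V_\nu^\star$ and an optimal $b$
are obtained from $O(p^2)$ LPs of polynomial size, in any dimension.
\end{proposition}

\begin{proof}
Here $g_\nu(b)=\min_i(b_i-f_i(b))$, where
\[
 f_i(b)=\sigma_{S(b)}(A^\top C_i^\top)
 +\max_{\rho\in\mathcal R}\sigma_{W(\rho)}(C_i^\top)
\]
is continuous, concave and nondecreasing. A lower bound on $f_i(b)$ is a
linear constraint after adding a variable $x^i\in S(b)$. For
$I\subseteq\{1,\ldots,p\}$ define the convex set
\[
 Q_I=\{(b,t):b\in\mathcal B,\ \ b_i\leq f_i(b)+t\ (i\in I),\ \
 b_i=\ub_i\ (i\notin I)\}.
\]
Put $\tau_i=\ob_i$ for $i\in I$ and $\tau_i=\ub_i$ for $i\notin I$. With
$p$ LPs compute
\[
 t_I=\min_i\,\min\{t:(b,t)\in Q_I,\ f_i(b)+t\geq\tau_i\},
\]
together with a minimising index $i$ and point $(w,t_I)$. Start from
$I=\emptyset$. Stop if $i\in I$. Otherwise add $i$ to $I$ and repeat,
noting that $(w,t_I)\in Q_{I\cup\{i\}}$. There are at most $p+1$ rounds.
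We claim that the largest value $\hat t$ of $t_I$ encountered is
$V_\nu^\star$.

Suppose $g_\nu(b')\geq t>\hat t$ for some $b'\in\mathcal B$. We show by
induction that $w\leq b'$ in every round. Let $z\leq b'$ be the previous
minimiser, or $\ub$ in the first round. By concavity, every $z'$ on the
segment from $z$ to $w$ satisfies $z'_i<f_i(z')+t$ for $i\in I$. If
$w\not\leq b'$, the last point $z'\leq b'$ of the segment has
$z_i'=b_i'$ for some $i\in I$. Then $b_i'<f_i(b')+t\leq b_i'$, which is
impossible. In the final round we now obtain
$\ob_i\leq f_i(w)+t_I<f_i(b')+t\leq b_i'$, a contradiction. Hence
$V_\nu^\star\leq\hat t$.

Next take the first round with $t_I=\hat t$. The slice
$\{b:(b,t)\in Q_I\}$ is nonempty for some $t<\hat t$, and it grows with
$t$. It is compact and closed under entrywise maxima, so it has a
greatest element $b(t)$. For $t<\hat t$ the definition of $t_I$ gives
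$f_i(b(t))+t<\tau_i$ for all $i$. For $i\in I$ this forces
$b_i(t)=f_i(b(t))+t$, since $b_i(t)$ could otherwise be increased. Thus
$g_\nu(b(t))\geq t$. The map $b(t)$ is nondecreasing, and concave because
$Q_I$ is convex, so $b(t)\to b(\hat t)$ as $t\uparrow\hat t$. Hence
$g_\nu(b(\hat t))\geq\hat t$, and one more LP computes $b(\hat t)$.
\end{proof}

\subsection{Three states and one input}

Neither of these cases extends further. We reduce from planar monotone
rectilinear 3-SAT, which is NP-complete \cite{deBerg}. In that problem
the variables lie on a line, and each clause has at most three literals,
all of one sign. Positive clauses are joined to their variables above the
line, and negative clauses below it, without crossings.

After unit propagation every clause has two or three variables. Label the
variables $2,4,\ldots,2N$ in order, and identify a clause with its set of
labels. The absence of crossings has the following consequence:
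\begin{equation}
 \parbox{0.8\linewidth}{if $i<j$ lie in one clause, and a clause $F$ of
 the same sign meets $(i,j)$, then $F\subseteq[i,j]$.}
 \label{eq:nocross}
\end{equation}

We first encode the formula in a polyhedron with coordinates
$v=(s,r,z)$. Let $\mathcal E^\pm$ be the set of pairs $i<j$ that share a
clause of sign $\pm$. Put $e=\max\{|\mathcal E^+|,|\mathcal E^-|\}$,
$\eta=1/(4+4e)$, $\Gamma=24N^2(1+e)$ and $\pi_{ij}(k)=(k-i)(j-k)$. For
$k=1,\ldots,2N$ define
\begin{gather*}
 \chi^\pm(k)=\sum_{(i,j)\in\mathcal E^\pm}\max\{0,\pi_{ij}(k)\},
 \qquad \gamma_k^\pm=\Gamma+k^2-\chi^\pm(k),\\
 \ell_k(s,r)=r+2ks-k^2,\qquad \phi_k^\pm(v)=\ell_k(s,r)\pm\gamma_k^\pm z .
\end{gather*}
All $\gamma_k^\pm$ lie within $\Gamma/6$ of $\Gamma$, so the ratio of any
two is less than $3/2$. For $\xi=(\xi_k^\pm)\geq0$ let
\[
 G(\xi)=\{v:\phi_k^+(v)\leq-\eta\xi_k^+,\ \
 \phi_k^-(v)\leq-\eta\xi_k^-,\ \ k=1,\ldots,2N\}.
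\]
A \emph{lift} of a point $(s,r)$ is a point $(s,r,z)\in G(\xi)$. Let
$\tau_k=3/5$ for even $k$ and $\tau_k=0$ for odd $k$. Put
\[
 w_k=(s_k,r_k)=(k,-k^2-\eta\tau_k),\qquad
 \Pi=\conv\{w_1,\ldots,w_{2N}\}\oplus\{(s,r):r\leq-4N|s|\}.
\]
Finally, let $\Theta\subseteq\R^3$ be defined by
\begin{equation}
 \sum_{k\in F}\phi_k^\pm\leq-\eta\quad(F\text{ a clause of sign }\pm),
 \qquad
 \ell_k+2\ell_{k-1}\leq-\eta\quad(k\text{ even}).
 \label{eq:tests}
\end{equation}

\begin{lemma}[Encoding of the formula]\label{lem:gadget}
There is a polynomially bounded $M\geq\max_k\|w_k\|_\infty$ such that the
following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then for some $0/1$ vector
$\xi$ every point of $\Pi$ has a lift with $|z|\leq1$, and
$G(\xi)\subseteq\Theta$.
\item[(b)] If for some $\xi\geq0$ every $w_k$ has a lift and
$G(\xi)\cap[-M,M]^3\subseteq\Theta$, then the formula is satisfiable.
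\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set $(\xi_k^+,\xi_k^-)$ to $(1,0)$ for a true variable, $(0,1)$ for a
false variable and $(0,0)$ for odd $k$. In these three cases give $w_k$
the height $z=-\frac25\eta/\gamma_k^+$, $z=\frac25\eta/\gamma_k^-$ and
$z=0$, respectively. We have $\ell_j(w_k)=-(j-k)^2-\eta\tau_k$ and
$|\gamma_j^\pm z|\leq\eta\tau_k$. Hence $\phi_j^\pm\leq-(j-k)^2$ at this
point, and a row of index $k$ with $\xi_k^\pm=1$ takes the value $-\eta$.
So the point is a lift. Every $(s,r,0)$ with $r\leq-4N|s|$ is a recession
direction of $G(\xi)$. Convexity now gives the required lifts of all
points of $\Pi$.

On $G(\xi)$ all $\phi_k^\pm$ are nonpositive, hence so are all $\ell_k$.
Each clause contains a true literal, which gives its inequality in
\eqref{eq:tests}. For a true variable $k$, put
$\varrho=\gamma_k^+/\gamma_{k-1}^-<2$. Then
\[
 \ell_k+2\ell_{k-1}\leq\ell_k+\varrho\,\ell_{k-1}
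 =\phi_k^++\varrho\,\phi_{k-1}^-\leq-\eta .
\]
False variables are symmetric. Thus $G(\xi)\subseteq\Theta$.

(b) We use two kinds of points below. Their coordinates are polynomially
bounded independently of $\xi$, and $M$ is chosen to cover them.

Let $\omega=\gamma_k^-/(\gamma_k^++\gamma_k^-)\in(\frac25,\frac35)$, so
that $\omega\phi_k^++(1-\omega)\phi_k^-=\ell_k$. The lift of $w_k$ gives
\begin{equation}
 \omega\xi_k^++(1-\omega)\xi_k^-\leq\tau_k .
 \label{eq:shadow}
\end{equation}
Hence $\xi_k^\pm=0$ for odd $k$, and $\xi_k^\pm<3/2$ for even $k$.

\emph{Variables.} Fix an even $k$ and let $m=\max\{\xi_k^+,\xi_k^-\}$.
Take $z=0$ and $s=k-\frac12-\frac12\eta m$, and choose $r$ so that
$\ell_{k-1}=0$. At this point
\[
 \ell_j=(j-k+1)(k-j-\eta m).
\]
This equals $-\eta m$ for $j=k$, and it is at most $-1$ for
$j\notin\{k-1,k\}$. The point is therefore in $G(\xi)$, and
\eqref{eq:tests} gives $m\geq1$. By \eqref{eq:shadow} the smaller of
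$\xi_k^+,\xi_k^-$ is then below $1/3$, because
$\frac25+\frac35\cdot\frac13=\frac35$. Declare $k$ true if
$\xi_k^+\geq1$, and false otherwise.

\emph{Clauses.} Let $F$ be positive; the negative case is symmetric. For
$(i,j)\in\mathcal E^+$, put $\vartheta_{ij}=1$ if $F$ meets $(i,j)$,
$\vartheta_{ij}=1/2$ if $F=\{i,j\}$, and $\vartheta_{ij}=0$ otherwise.
Let $q=\sum\vartheta_{ij}\pi_{ij}$.

Each term $\max\{0,\pi_{ij}\}-\vartheta_{ij}\pi_{ij}$ of $\chi^+-q$ is
nonnegative, and it vanishes on $F$ by \eqref{eq:nocross}. At an integer
$k\notin F$, some term is at least $1/2$. If $F$ is a pair, use that
pair. If $F$ is a triple, use the two consecutive elements that enclose
$k$, or the outer pair when $k$ lies outside them.

The quadratic $\Gamma+k^2-q(k)$ has leading coefficient in $[1,1+e]$. Let
$z$ be the reciprocal of that coefficient, and define $s,r$ by the
identity
\[
 z\,(\Gamma+k^2-q(k))=k^2-2ks-r\qquad\text{for all }k .
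\]
At $(s,r,z)$ we get $\phi_k^+=-z(\chi^+(k)-q(k))$. This is zero on $F$
and at most $-z/2\leq-2\eta$ elsewhere. Also
$\phi_k^-=\phi_k^+-(\gamma_k^++\gamma_k^-)z\leq-2\eta$ for all $k$.

Now decrease $r$ by $\eta m$, where $m=\max_{k\in F}\xi_k^+$. The
resulting point lies in $G(\xi)$, so \eqref{eq:tests} gives $|F|m\geq1$.
Some $k\in F$ therefore has $\xi_k^+\geq1/3$, and that variable is true.
\end{proof}

The dynamics will enforce the lift condition and the inclusion in
$\Theta$.

\begin{proposition}[A fixed hard system]\label{prop:three}
For the system
\begin{equation}
 x^+=(x_3,\ x_1,\ x_2+u),\qquad|u|\leq3,
 \label{eq:fixed}
\end{equation}
it is NP-hard to decide, given $C$ and a tight box $\mathcal B$, whether
$V_\nu^\star\geq0$.
\end{proposition}

\begin{proof}
For small $\alpha>0$ put
$v(x_1,x_2,x_3)=(x_1/\alpha,(x_2-4)/\alpha^2,x_3/\alpha)$. The template
has four groups of rows:
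\begin{align*}
 \text{(R1)}\quad&x\geq-\one,\quad x_1+x_2\leq6,\quad x_3\leq2,&
 \text{(R2)}\quad&v(x)\in G(\xi),\\
 \text{(R3)}\quad&(x_3/\alpha,(x_1-4)/\alpha^2)\in\Pi,&
 \text{(R4)}\quad&v(x_2,x_3+3,x_1)\in\Theta .
\end{align*}
Group (R1) implies $\|x\|_\infty\leq7$. Every inequality of $G(\xi)$,
$\Pi$ and $\Theta$ has a positive coefficient of $r$. It can be written
as $r+hs+h'z\leq\beta$, with polynomially bounded coefficients when
$0\leq\xi\leq\one$. After multiplication by $\alpha^2$, the rows of
(R2), (R3) and (R4) read
\[
 x_2+\alpha(hx_1+h'x_3)\leq4+\alpha^2\beta,\qquad
 x_1+\alpha hx_3\leq4+\alpha^2\beta,\qquad
 x_3+\alpha(hx_2+h'x_1)\leq1+\alpha^2\beta .
\]
Choose $1/\alpha$ to be a polynomially bounded integer such that
$\alpha M\leq0.1$ and $7\alpha(|h|+|h'|)+\alpha^2|\beta|\leq0.1$ in every
row. For $\|x\|_\infty\leq7$ and $0\leq\xi\leq\one$ we then have
\begin{equation}
 x_2\leq3.9\Rightarrow\text{(R2)}\Rightarrow x_2\leq4.1,\qquad
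 x_1\leq3.9\Rightarrow\text{(R3)}\Rightarrow x_1\leq4.1,\qquad
 x_3\leq0.9\Rightarrow\text{(R4)}\Rightarrow x_3\leq1.1 .
 \label{eq:caps}
\end{equation}
Let $X_0$ consist of $-\one$, $(3,3,\frac12)$ and the points
$x^k=(4+\alpha^2r_k,0,\alpha s_k)$. By \eqref{eq:caps} and $w_k\in\Pi$,
these points satisfy all rows whenever $0\leq\xi\leq\one$. Let $\ob$ be
the offsets at $\xi=0$, and let $\ub_i=\sigma_{X_0}(C_i^\top)$. This is a
tight box, and Assumption~\ref{ass} holds.

Suppose the formula is satisfiable. Let $b\in\mathcal B$ be the offsets
for the vector $\xi$ of Lemma~\ref{lem:gadget}(a), and let $x\in S(b)$.
Then $x_1^+\in[-1,1.1]$ and $x_2^+\in[-1,4.1]$. So $x^+$ satisfies (R3)
and the rows of (R1) that do not involve $x_3^+$. There are two cases.
\begin{itemize}
\item If $x_2\leq5/2$, then (R3) at $x$ says that the first two
coordinates of $v(x^+)$ lie in $\Pi$. Take a lift with $|z|\leq1$ and put
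$u=\alpha z-x_2$, which is admissible. Then $x^+$ satisfies (R2). It
satisfies (R1) and (R4) because $|x_3^+|\leq0.1$.
\item If $x_2>5/2$, put $u=-3$. Then $x_3^+\in[-0.5,1.1]$ and
$x_2^+=x_1<3.5$, which gives (R1) and (R2). Moreover
$v(x_2^+,x_3^++3,x_1^+)=v(x)\in G(\xi)\subseteq\Theta$, which is (R4).
\end{itemize}
Hence $S(b)$ is invariant.

Conversely, let $S(b)$ be invariant for some $b\in\mathcal B$. Its
offsets in group (R2) correspond to some $\xi\geq0$. The point $x^k$ lies
in $S(b)$, and applying $v$ to a successor in $S(b)$ gives a lift of
$w_k$.

Now let $v(x)\in G(\xi)\cap[-M,M]^3$, so that
$\|x-(0,4,0)\|_\infty\leq0.1$. Every row outside (R2) has a smaller left
hand side at $x$ than at one of the points $-\one$ and $(3,3,\frac12)$.
This is clear for (R1). For (R3) and (R4), the left hand side is at most
$0.2$ at $x$ and at least $0.4$ at $(3,3,\frac12)$. Since $b\geq\ub$, it
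follows that $x\in S(b)$.

Some successor of $x$ lies in $S(b)\subseteq S(\ob)$, so it satisfies
(R4). That is, $v(x_1,x_2+u+3,x_3)\in\Theta$ with $u+3\geq0$. Decreasing
$r$ preserves $\Theta$, hence $v(x)\in\Theta$. By
Lemma~\ref{lem:gadget}(b) the formula is satisfiable.
\end{proof}

\subsection{Many inputs and the classification}

Given a 3-CNF formula with two groups of variables, it is
$\Sigma_2^p$-complete to decide whether some assignment of the first
group leaves the formula unsatisfiable in the second
\cite{Stockmeyer,Wrathall}. The next reduction tests a containment with
auxiliary states, as in \cite{VillanuevaHouska}. The defender's choice is
encoded by the pyramid template of \cite[Ex.~1]{Universal}, and the safe
sets may be lower dimensional.

\begin{proposition}[Unbounded dimensions]\label{prop:sigma}
Deciding $V_\nu^\star\geq0$ is $\Sigma_2^p$-hard, even for tight boxes.
\end{proposition}

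\begin{proof}
Let the formula have $m\geq1$ clauses. A variable $i$ of the first group
gets states $(y_i,y_i',z_i)$ and an input $u_i\in[0,1]$. Its two literals
have values $y_i$ and $y_i'$. A variable $j$ of the second group gets a
state $\zeta_j$, and its literals have values $\zeta_j$ and $1-\zeta_j$.
Each clause $F$ gets an input $u_F\in[0,1]$, subject to
$\sum_Fu_F\leq m-1$, and a state $e_{Fl}$ for each of its literals $l$.
Writing $l(x)$ for the value of a literal, the dynamics are
\[
 (y_i,y_i',z_i)^+=(u_i,1-u_i,-z_i),\qquad\zeta_j^+=0,\qquad
 e_{Fl}^+=l(x)-u_F .
\]
The template is
\[
 z_i\geq0,\quad z_i\leq y_i\leq\beta_i-z_i,\quad
 z_i\leq y_i'\leq\beta_i'-z_i,\quad0\leq\zeta_j\leq1,\quad
 -1\leq e_{Fl}\leq0 .
\]
Only the offsets $\beta_i,\beta_i'\in[0,1]$ are free, and this box is
tight.

Suppose $S(b)$ is invariant. Since $z_i^+=-z_i$, we have $z_i=0$ on
$S(b)$. Block $i$ contains the point with all three coordinates equal to
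$\frac12\min\{\beta_i,\beta_i'\}$, so this minimum is zero. Also
$(u_i,1-u_i)\leq(\beta_i,\beta_i')$ forces $\beta_i+\beta_i'\geq1$. Thus
each pair $(\beta_i,\beta_i')$ is $(1,0)$ or $(0,1)$, and $b$ encodes an
assignment of the first group.

For any such $b$, the input $u_i=\beta_i$ keeps block $i$ admissible, and
all literal values lie in $[0,1]$. So $S(b)$ is invariant exactly when
\[
 \Phi(x):=\sum_F\max_{l\in F}l(x)\leq m-1\qquad\text{on }S(b).
\]
The function $\Phi$ is convex, and nondecreasing in $y$ and $y'$. Its
maximum is attained with $(y,y')=(\beta,\beta')$ and a $0/1$ vector
$\zeta$, where $\Phi$ counts satisfied clauses. Invariance therefore
holds exactly when no assignment of the second group satisfies the
formula.
\end{proof}

\begin{theorem}[Complexity of the set game]\label{thm:class}
For either pattern, consider deciding whether $V_\nu^\star\geq0$ for
rational data satisfying Assumption~\ref{ass}.
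\begin{enumerate}
\item[(i)] The problem is $\Sigma_2^p$-complete, also for tight boxes.
\item[(ii)] For fixed $n_u$ it is in NP. It is NP-complete for all fixed
$n\geq2$ and $n_u\geq0$.
\item[(iii)] For tight boxes and fixed $n$ and $n_u$, it is solvable in
polynomial time if $n\leq2$ or $n_u=0$, and NP-complete otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a certificate made of basic solutions of \eqref{eq:support} that
is exact at an optimal $b$. Each row of its LP \eqref{eq:LP} has
polynomial encoding length, by Lemma~\ref{lem:attacker}. An optimal
vertex $(b^\star,t^\star)$ is determined by $p+1$ rows, so it has
polynomial length too, whatever the size of $L$.

For a given $b$, each term of \eqref{eq:g} is computable in polynomial
time from its vertex of $\Lambda$. Guessing $b^\star$ and checking all
vertices universally places the problem in $\Sigma_2^p$. For fixed $n_u$
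there are polynomially many vertices, so the problem is in NP.

Hardness follows from Propositions~\ref{prop:sigma}, \ref{prop:eth} and
\ref{prop:three}. Larger dimensions are reached by adding idle inputs and
states with $x_i^+=0$ and fixed rows $|x_i|\leq1$. The polynomial cases
follow from Proposition~\ref{prop:auto} and from
Proposition~\ref{prop:plane}, with rows normalised for $\|\cdot\|_\infty$
to keep the data rational.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the enumeration in
Theorem~\ref{thm:main}(i) therefore cannot be replaced by a polynomial
time procedure, even for \eqref{eq:fixed}. Unless the polynomial
hierarchy collapses, a nonnegative value has no short, efficiently
checkable proof in general when the number of inputs is unrestricted.

\section{Numerical illustration: frequency regulation revisited}

\subsection{Model and multipliers}

The load frequency example of \cite[Sec.~V]{ALPZ} has $c=0$,
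$\|u\|_\infty\leq1$, $|d|\leq1$ and
\[
 A=\begin{bmatrix}0.8975&0.7529\\-0.1506&0.5361\end{bmatrix},\quad
 B=\begin{bmatrix}0.3123&1.4416\\0.5709&-0.1249\end{bmatrix},\quad
 E=\begin{bmatrix}-0.2403\\0.0208\end{bmatrix}.
\]
The safe set has normals $\pm e_1$, $\pm e_2$ and $\pm\gamma$, where
$\gamma=(1,1)/\sqrt2$. Their symmetric offsets are $b_1,b_2\in[0.5,1]$
and $b_\gamma\in[0.55,1.2]$. The attacker chooses a box with half widths
satisfying $\alpha_1+2\alpha_2\leq0.6$.

The polyhedron $\Lambda$ has $L=23$ vertices. Six use one normal, fifteen
use two and two use three. After the symmetry is eliminated,
\eqref{eq:LP} has $4$ variables and $23$ rows besides those of
$\mathcal B$. The controlled invariance LP reported in \cite{ALPZ} for
the hexagonal region has $292$ variables and $1471$ inequalities.

\subsection{Equilibrium and active rows}

Take the certificate built from adjacent normals, which is exact on the
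hexagonal region. For $\nu=\cI$, the multiplier supported on $e_1$ and
the one supported on $\{e_2,\gamma\}$ give, after rounding,
\[
 t\leq0.8554\,b_1-1.0648\,b_\gamma+0.9136,\qquad
 t\leq-0.0703\,b_1+0.3012\,b_2+0.1183\,b_\gamma+0.2876 .
\]
These two rows allow the largest $t$ at $b_1=b_2=1$ and
$b_\gamma=1.057$, where $t=0.644$. This agrees to three decimals with the
optimum in \cite{ALPZ}. The attacks $\rho^k$ of the two rows put the
whole budget on the first and on the second channel, respectively, and
these are the two best responses reported there.

For $\nu=\rci$, the multiplier with weight $1/2$ on each of $\pm e_1$
gives $t\leq b_1-0.8403\leq0.1597$, which is the reported robust value.
This row has $a^k=0$, so it appears in every certificate LP and bounds
the value on both validity regions at once.

\end{document}
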